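\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\X{\mathcal{X}} \def\Y{\mathcal{Y}} \def\Z{\mathcal{Z}} \def\W{\mathcal{W}}
\def\F{\mathcal{F}} \def\G{\mathcal{G}} \def\cH{\mathcal{H}} \def\cL{\mathcal{L}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\q{\mathbf{q}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\hS{\hat{\mathbf{S}}} \def\hX{\hat{\mathbf{X}}}

\title{On a Simple Proof of the Generalization Bound\\ for Discriminative Probabilistic Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
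\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization theorem of Wang, Lei, Ying and Yang for discriminative probabilistic modeling with multiple importance sampling (MIS). Once the anchors are fixed, the MIS estimator is a sum of independent terms. Moreover, the similarity score, its exponential and the log-partition function can all be built from linear functions by convex combinations and scalar Lipschitz maps. Three applications of one elementary concentration lemma, which we prove in full, then give the theorem. The argument needs no U-statistics, concentration for dependent variables, vector contraction or Rademacher chaos. It also strengthens the stated bound by removing its dependence on the embedding dimension.
\end{abstract}

\section{Introduction}

Contrastive self-supervised learning trains two encoders to give high similarity to related data, such as an image and its caption. \citet{wang2025} formulated this task as discriminative probabilistic modeling (DPM) over a continuous domain. They estimated the partition function of each anchor by multiple importance sampling (MIS), reusing the $n$ training targets as integration points. Their main theorem (Theorem~1 there) bounds the gap between the resulting empirical risk and the true risk, with probability at least $1-\delta$, by
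\begin{align}\label{eq:source}
O\left(\frac1n+\sqrt{\frac{d_L}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}+\mathcal{E}_\w(\tilde\q,\q;\hS)\right).
\end{align}
Here $d_L$ is the embedding dimension and $\mathcal{E}_\w$ measures the error in the importance weights.

The difficulty is that every anchor interacts with every target, through weights that depend on all the anchors. The original proof treats the resulting double sum with a McDiarmid inequality for graph-dependent variables and the permutation representation of U-statistics. It then bounds the complexity of the encoders by vector contraction, a peeling argument for vector-valued networks, and an exponential bound for Rademacher chaos.

Can the double sum be avoided? It can, if the estimated and exact partition functions are compared {\bf at the same anchor}. An anchor enters both only through its embedding, which we may treat as one more row of weights on top of the target encoder. The contributions of this paper are as follows.

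$\bullet$ We prove \eqref{eq:source}, uniformly over the model and the approximate weights, from one lemma about scalar functions of independent variables. The proof uses no cited result beyond the inequalities of Jensen, Markov and Cauchy--Schwarz.

$\bullet$ The proof gives explicit constants and replaces $\sqrt{d_L/n}$ by $\sqrt{1/n}$.

\subsection{Related Work}

\textbf{Generalization of Contrastive Learning:} The proof of \citet{wang2025} draws on the U-statistics argument of \citet{waida2023} and on vector contraction \citep{maurer2016,lei2023}. We know of no other proof of their theorem. \citet{li2026} split a contrastive generalization gap into an inner error, due to the negatives, and an outer error, due to the positive pairs. Our decomposition is in the same spirit. However, their self-supervised model draws the negatives as a separate i.i.d.\ sample, so it has no sample-dependent MIS weights. \citet{whiteley2026} used Dudley's integral to obtain a bound free of the embedding dimension, for InfoNCE with i.i.d.\ tuples and encoders that are Lipschitz in a parameter.

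\textbf{Norm-based Bounds for Neural Networks:} The ideas behind our two lemmas are classical. Viewing a network as an iterated convex hull is standard \citep{bartlett2002}, as is rescaling its units by homogeneity \citep{neyshabur2015}. Peeling layers inside an exponential moment is due to \citet{golowich2018}. In Lemma~\ref{lem:conc} we reprove the exponential case of the contraction principle of \citet{ledoux1991} and a hyperbolic-cosine estimate of \citet{pinelis1994}. Our treatment of the similarity score is closest to that of \citet{kozdoba2021}, who obtained dimension-free bounds for metric learning by viewing a squared distance as an average over output coordinates. Our contribution is the reduction of the whole MIS risk to these scalar arguments.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations:} We write $[n]=\{1,\dotsc,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The data spaces $\X,\Y$ are measurable subsets of Euclidean spaces, and $\mu$ is the Lebesgue measure on $\Y$ (the counting measure if $\Y$ is finite). The sample $\hS=\{(\x_i,\y_i)\}_{i=1}^n$ is i.i.d., its anchors are $\hX=(\x_1,\dotsc,\x_n)$, and $p(\y\mid\x)$ is the conditional density with respect to $\mu$.

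\textbf{Multiple Importance Sampling (MIS):} Let $q(\y)\coloneqq\sum_{j=1}^np(\y\mid\x_j)$ and $q^{(j)}\coloneqq q(\y_j)$. The balance heuristic \citep{veach1995} uses the weights $p(\y\mid\x_j)/q(\y)$. As in \citet[App.~B]{wang2025}, these weights are required to sum to one on $\Y$. That is, almost surely $q>0$ $\mu$-almost everywhere. For bounded measurable $f$ we then have
\begin{align}\label{eq:mis}
\E\Bigg[\sum_{j=1}^n\frac{f(\y_j)}{q^{(j)}}\Bigm|\hX\Bigg]=\int_\Y\sum_{j=1}^n\frac{p(\y\mid\x_j)}{q(\y)}f(\y)\,d\mu(\y)=\int_\Y f\,d\mu .
\end{align}

\section{Generalization of DPM over a Continuous Domain}

\subsection{The MIS-based Empirical Risk}

Fix a temperature $\tau>0$. For $\w=(\w_1,\w_2)\in\W$, the similarity score is $E_\w(\x,\y)=E_1(\w_1;\x)^\top E_2(\w_2;\y)$. Let $\tilde\q\in(0,\infty)^n$ be any approximation of $\q=(q^{(j)})_{j=1}^n$. The true risk, the empirical risk and the error term of \citet{wang2025} are
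\begin{align*}
\cL(\w)&=\E_{\x,\y}\left[-\tau\log\frac{\exp(E_\w(\x,\y)/\tau)}{\int_\Y\exp(E_\w(\x,\y')/\tau)\,d\mu(\y')}\right],\\
\hat\cL(\w;\tilde\q,\hS)&=-\frac1n\sum_{i=1}^n\tau\log\frac{\exp(E_\w(\x_i,\y_i)/\tau)}{\sum_{j=1}^n\exp(E_\w(\x_i,\y_j)/\tau)/\tilde q^{(j)}},\\
\mathcal{E}_\w(\tilde\q,\q;\hS)&=\frac1n\sum_{i=1}^n\sum_{j=1}^n\left|\frac1{\tilde q^{(j)}}-\frac1{q^{(j)}}\right|\exp\big((E_\w(\x_i,\y_j)-1)/\tau\big).
\end{align*}

\subsection{Finite-Sample Generalization Analysis}

We keep the two assumptions of \citet{wang2025}. The second one below also spells out the network class specified in their App.~D.5.

\begin{asm}\label{asm:bounded}
The spaces $\X$ and $\Y$ lie in the centered balls of radii $c_1>0$ and $c_2>0$, respectively.
\end{asm}

\begin{asm}\label{asm:nn}
Each encoder has the form $\bv\mapsto\sigma(W_L\,\sigma(\cdots\sigma(W_1\bv)))$, with its own matrices satisfying $\|W_l\|_F\le B_l$, where $B_l>0$. The activation $\sigma$ acts coordinatewise and is $1$-Lipschitz and positively homogeneous. For all $\w\in\W$, the encoders map $\X$ and $\Y$ into the unit ball of $\R^{d_L}$.
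\end{asm}

Put $\rho\coloneqq\sqrt{c_1^2+c_2^2}$ and
\begin{align*}
R\coloneqq\rho\prod_{l=1}^LB_l,\qquad r_0\coloneqq1+\frac R\tau,\qquad C\coloneqq\frac{\tau e^{2/\tau}}{\min\{\mu(\Y),\ \sum_{j=1}^n1/\tilde q^{(j)}\}}.
\end{align*}

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{asm:bounded} and~\ref{asm:nn} hold, and let $c>0$ be such that $q^{(j)}\ge cn$ almost surely for all $j\in[n]$. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\w\in\W$ and $\tilde\q\in(0,\infty)^n$,
\begin{align}\label{eq:gen}
\big|\hat\cL(\w;\tilde\q,\hS)-\cL(\w)\big|\le\left(4R^2+\frac{2Cr_0}{c}\right)\sqrt{\frac{8\,(L+4+\log(1/\delta))}{n}}+C\,\mathcal{E}_\w(\tilde\q,\q;\hS).
\end{align}
\end{theorem}

The complete proof is in App.~\ref{sec:proof}.

\begin{remark}
(i) The $O(\cdot)$ in \eqref{eq:source} hides $\tau,c,c_1,c_2,L,B_1,\dotsc,B_L$, together with the constants $\tau e^{2/\tau}/\mu(\Y)$ and $\tau e^{2/\tau}\|\tilde\q\|_\infty/n$ of \citet[App.~D.2]{wang2025}. Our $C$ is at most the larger of these two. Hence \eqref{eq:gen} implies \eqref{eq:source}, and it involves {\bf neither $d_L$ nor any other width}. (ii) Both the dependence of the constant on $\tilde\q$ and the requirement $q>0$ are inherited from the original analysis, and neither can be dropped (App.~\ref{sec:necessary}). (iii) The constant in \eqref{eq:gen} contains $R^2$, where the original proof has $R\sqrt{d_L}$. A short supplement, not needed for \eqref{eq:source}, gives the smaller of the two (App.~\ref{sec:norms}).
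\end{remark}

\section{Conclusion}

The generalization theorem for DPM reduces to one scalar concentration lemma after conditioning on the anchors, and this reduction removes the embedding dimension from the bound. We leave open whether a dimension-free bound can also be linear in $R$. It would also be useful to control $\mathcal{E}_\w$ for the non-parametric weights of \citet{wang2025}. Since Theorem~\ref{thm:gen} is uniform in $\tilde\q$, such an estimate could be inserted directly.

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Golowich et~al.(2018)]{golowich2018}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018. arXiv:1712.06541.

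\bibitem[Kozdoba and Mannor(2021)]{kozdoba2021}
M.~Kozdoba and S.~Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802, 2021.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei et~al.(2023)]{lei2023}
Y.~Lei, T.~Yang, Y.~Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. In \emph{ICML}, 2023.

\bibitem[Li et~al.(2026)]{li2026}
Y.~Li, X.~Wei, T.~Yang, and Y.~Ying. Statistical consistency and generalization of contrastive representation learning. In \emph{ICML}, 2026. arXiv:2605.02116.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

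\bibitem[Neyshabur et~al.(2015)]{neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Veach and Guibas(1995)]{veach1995}
E.~Veach and L.~J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH}, 1995.

\bibitem[Waida et~al.(2023)]{waida2023}
H.~Waida, Y.~Wada, L.~And\'eol, T.~Nakagawa, Y.~Zhang, and T.~Kanamori. Towards understanding the mechanism of contrastive learning via similarity structure: A theoretical analysis. In \emph{ECML PKDD}, 2023.

\bibitem[Wang et~al.(2025)]{wang2025}
B.~Wang, Y.~Lei, Y.~Ying, and T.~Yang. On discriminative probabilistic modeling for self-supervised representation learning. In \emph{ICLR}, 2025. arXiv:2410.09156.

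\bibitem[Whiteley(2026)]{whiteley2026}
N.~Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{sec:proof}

The argument has three parts.

$\bullet$ Section~\ref{sec:lemmas} places the encoders in iterated convex hulls and proves concentration for such hulls.

$\bullet$ Section~\ref{sec:decomp} splits the generalization error into three terms.

$\bullet$ Sections~\ref{sec:I}--\ref{sec:III} apply the concentration lemma once to each term.

\subsection{Lemmas}\label{sec:lemmas}

We regard all functions as functions of $\z=(\x,\y)$ on the closed centered ball $\Z\supset\X\times\Y$ of radius $\rho$. Given $1$-Lipschitz maps $\psi_1,\psi_2,\dotsc:\R\to\R$ that vanish at $0$, define
\begin{align*}
\cH_0\coloneqq\{\z\mapsto\bv^\top\z/\rho:\|\bv\|\le1\},\qquad
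\cH_l\coloneqq\overline{\mathrm{conv}}\,\{\pm1,\ \pm\psi_l\circ h:h\in\cH_{l-1}\},
\end{align*}
with closure in the uniform norm. Each $\cH_l$ is a closed, convex, symmetric set of continuous functions bounded by $1$. It is separable, so the suprema below are measurable.

Say that a family $\F$ has \emph{type} $(k,r)$ if $\F\subset r\cH_k$ for one fixed choice of $\psi_1,\dotsc,\psi_k$. Since $r\cH_k$ is closed and convex, averaging members of $\F$ against a probability measure preserves the type. Also, for a $K$-Lipschitz map $\phi:\R\to\R$,
\begin{align}\label{eq:compose}
\F\text{ has type }(k,r)\quad\Longrightarrow\quad\phi\circ\F\text{ has type }(k+1,\ Kr+|\phi(0)|).
\end{align}
Indeed, $\phi(rh)=\phi(0)+Kr\,\psi_{k+1}(h)$ with $\psi_{k+1}(t)\coloneqq(\phi(rt)-\phi(0))/(Kr)$.

The first lemma describes the encoders in these terms.

\begin{lemma}\label{lem:net}
Take $\psi_1=\dots=\psi_L=\sigma$. Each encoder can be written as $(\alpha_mh_m)_{m\in[d_L]}$ with $h_m\in\cH_L$ and $\sum_m\alpha_m^2\le R^2$. The functions $\bu^\top E_1(\w_1;\x)$ and $\bu^\top E_2(\w_2;\y)$, with $\|\bu\|\le1$ and $\w\in\W$, form a family of type $(L,R)$.
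\end{lemma}

\begin{proof}
Let $R_l=\rho B_1\cdots B_l$ and $R_0=\rho$. We show by induction that layer $l$ outputs $(\alpha_mh_m)_m$ with $h_m\in\cH_l$ and $\sum_m\alpha_m^2\le R_l^2$. Let $\bv_m$ be the rows of $W_l$. The $m$-th pre-activation lies in $\|\bv_m\|R_{l-1}\cH_{l-1}$. For $l=1$ this is the definition of $\cH_0$. For $l>1$ it follows from the induction hypothesis and Cauchy--Schwarz, because $\cH_{l-1}$ is convex and symmetric. By homogeneity, the $m$-th output lies in $\|\bv_m\|R_{l-1}\cH_l$, and $\sum_m\|\bv_m\|^2\le B_l^2$ completes the induction. The same Cauchy--Schwarz step, with the row $\bu$, gives the last claim.
\end{proof}

The second lemma allows summands that are not identically distributed.

\begin{lemma}\label{lem:conc}
Let $\F$ have type $(k,r)$, and let $(a_i,\z_i)\in[0,1]\times\Z$, $i\in[n]$, be independent random pairs. With probability at least $1-\delta$,
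\begin{align*}
\sup_{f\in\F}\left|\frac1n\sum_{i=1}^n\big(a_if(\z_i)-\E[a_if(\z_i)]\big)\right|\le r\sqrt{\frac{8\log(2^{k+2}/\delta)}{n}}.
\end{align*}
\end{lemma}

\begin{proof}
It suffices to treat $\F=\cH_k$ and $r=1$. Let $\lambda>0$ and let $\epsilon_i$ be independent uniform signs. For now, hold the pairs fixed and set
\[
M(\G)\coloneqq\E_\epsilon\sup_{h\in\G}\exp\Big(\lambda\sum_{i=1}^n\epsilon_ia_ih(\z_i)\Big).
\]

\emph{(i) Linear functions.} The map $t\mapsto\cosh\sqrt t$ is convex on $[0,\infty)$, as its power series shows. So for fixed $\|\bu\|$ and $\|\bv\|$, the average of $\cosh\|\bu+\bv\|$ and $\cosh\|\bu-\bv\|$ is nondecreasing in $|\bu^\top\bv|$. It is therefore at most its value for parallel vectors, which is $\cosh\|\bu\|\cosh\|\bv\|$. Averaging over one sign at a time, with $\bv_i=\lambda a_i\z_i/\rho$, gives
\[
M(\cH_0)\le2\,\E_\epsilon\cosh\Big\|\sum_i\epsilon_i\bv_i\Big\|\le2(\cosh\lambda)^n\le2e^{n\lambda^2/2}.
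\]

\emph{(ii) Removing an activation.} We claim that $M(\psi_l\circ\cH_{l-1})\le M(\cH_{l-1})$. Remove $\psi_l$ at one index $i$ at a time, with the other signs fixed. Write $s(h)=\lambda a_ih(\z_i)$ and $t(h)=\lambda a_i\psi_l(h(\z_i))$, and let $\omega(h)>0$ be the factor contributed by the other indices. With $P=\sup_h\omega(h)e^{s(h)}$ and $Q=\sup_h\omega(h)e^{-s(h)}$, we must show for all $h,h'\in\cH_{l-1}$ that
\[
A+A'\le P+Q,\qquad\text{where }A=\omega(h)e^{t(h)},\quad A'=\omega(h')e^{-t(h')}.
\]
Since $|t|\le|s|$, both $A$ and $A'$ are at most $N=\max\{P,Q\}$. Since $t(h)-t(h')\le|s(h)-s(h')|$, we have $AA'\le PQ$. Now $(N-A)(N-A')\ge0$ gives $A+A'\le N+PQ/N=P+Q$.

\emph{(iii) Induction on depth.} The quantity $M$ is unchanged by negating a class or taking its closed convex hull, and it is subadditive over unions. As $M(\{1\})\le e^{n\lambda^2/2}$, step (ii) yields $M(\cH_l)\le2e^{n\lambda^2/2}+2M(\cH_{l-1})$. With step (i), this gives $M(\cH_k)\le(2^{k+2}-2)e^{n\lambda^2/2}$.

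\emph{(iv) Symmetrization.} Let $D=\sup_{h\in\cH_k}\sum_i(a_ih(\z_i)-\E[a_ih(\z_i)])$. No absolute value is needed, since $\cH_k$ is symmetric. Take independent copies $(a_i',\z_i')$ of the pairs. Then
\begin{align}\label{eq:mgf}
\E e^{\lambda D/2}\le\E\sup_{h\in\cH_k}\exp\Big(\frac\lambda2\sum_i\epsilon_i\big(a_ih(\z_i)-a_i'h(\z_i')\big)\Big)\le\E M(\cH_k)\le2^{k+2}e^{n\lambda^2/2}.
\end{align}
The first step uses Jensen's inequality and the exchangeability of each pair with its copy. The second uses $e^{(s+t)/2}\le(e^s+e^t)/2$. For $t>0$, Markov's inequality with $\lambda=t/2$ gives $\Pr(D>nt)\le2^{k+2}e^{-nt^2/8}$, which is the claim.
\end{proof}

\subsection{Error Decomposition}\label{sec:decomp}

Let $\phi(t)\coloneqq\exp((\min\{t,1\}-1)/\tau)$, which is $(1/\tau)$-Lipschitz. By Lemma~\ref{lem:net} and \eqref{eq:compose},
\begin{align}\label{eq:exp}
\big\{\phi(\bu^\top E_1(\w_1;\x)),\ \phi(\bu^\top E_2(\w_2;\y)):\|\bu\|\le1,\ \w\in\W\big\}\quad\text{has type }(L+1,r_0).
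\end{align}
On $\X$, the exact and estimated partition functions are, up to the common factor $e^{1/\tau}$,
\[
G_\w(\x)\coloneqq\int_\Y\phi(E_\w(\x,\y))\,d\mu(\y),\qquad\tilde G_\w(\x)\coloneqq\sum_{j=1}^n\frac{\phi(E_\w(\x,\y_j))}{\tilde q^{(j)}}.
\]
Adding and subtracting $\frac\tau n\sum_i\log G_\w(\x_i)$ gives the identity
\begin{align*}
\hat\cL(\w;\tilde\q,\hS)-\cL(\w)
&=\underbrace{\E[E_\w(\x,\y)]-\frac1n\sum_{i=1}^nE_\w(\x_i,\y_i)}_{\mathrm{I}}\\
&\quad+\underbrace{\frac\tau n\sum_{i=1}^n\log G_\w(\x_i)-\tau\,\E[\log G_\w(\x)]}_{\mathrm{II}}
+\underbrace{\frac\tau n\sum_{i=1}^n\log\frac{\tilde G_\w(\x_i)}{G_\w(\x_i)}}_{\mathrm{III}}.
\end{align*}
We apply Lemma~\ref{lem:conc} three times, each time with $k\le L+2$ and failure probability $\delta/3$. Since $\log(3\cdot2^{L+4})\le L+4$, the bound in the lemma is at most $r\Delta$, where
\[
\Delta\coloneqq\sqrt{8\,(L+4+\log(1/\delta))/n}.
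\]

\subsection{Bounding Term I}\label{sec:I}

By Lemma~\ref{lem:net} and Cauchy--Schwarz, $E_\w=\sum_m\alpha_m\alpha_m'h_mh_m'$ with $h_m,h_m'\in\cH_L$ and $\sum_m|\alpha_m\alpha_m'|\le R^2$. Take $\psi_{L+1}(t)=\min\{t^2,1\}/2$. For $h,h'\in\cH_L$ we have $(h\pm h')/2\in\cH_L$, so
\[
hh'=2\psi_{L+1}\Big(\frac{h+h'}2\Big)-2\psi_{L+1}\Big(\frac{h-h'}2\Big)\in4\cH_{L+1}.
\]
Thus $\{E_\w\}$ has type $(L+1,4R^2)$. Lemma~\ref{lem:conc} with $a_i=1$ gives $|\mathrm{I}|\le4R^2\Delta$ for all $\w$.

\subsection{Bounding Term II}\label{sec:II}

The function $G_\w/\mu(\Y)$ is an average of the functions $\phi(\bu^\top E_1(\w_1;\x))$ over $\bu=E_2(\w_2;\y)$, $\y\in\Y$. By \eqref{eq:exp}, these averages have type $(L+1,r_0)$. The map $\chi(t)=2+\tau\log\max\{t,e^{-2/\tau}\}$ is $\tau e^{2/\tau}$-Lipschitz and vanishes at $0$. So $\{\chi(G_\w/\mu(\Y))\}$ has type $(L+2,\tau e^{2/\tau}r_0)$ by \eqref{eq:compose}.

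On $\X$ we have $G_\w/\mu(\Y)\ge e^{-2/\tau}$, so $\chi(G_\w/\mu(\Y))$ differs from $\tau\log G_\w$ by a constant. Lemma~\ref{lem:conc} with $a_i=1$ gives, for all $\w$,
\[
|\mathrm{II}|\le\tau e^{2/\tau}r_0\Delta\le C\mu(\Y)\,r_0\Delta\le Cr_0\Delta/c .
\]
The last step uses $\mu(\Y)\le1/c$, which follows from \eqref{eq:mis} with $f=1$.

\subsection{Bounding Term III}\label{sec:III}

Condition on $\hX$. The function $q$ is now fixed and $\y_1,\dotsc,\y_n$ are independent. Hence Lemma~\ref{lem:conc} applies with $a_j=cn/q(\y_j)\in[0,1]$ to the functions $f(\y)=\phi(\bu^\top E_2(\w_2;\y))$ in \eqref{eq:exp}. Divide its conclusion by $c$ and compute the mean by \eqref{eq:mis}. With conditional probability at least $1-\delta/3$, and hence also unconditionally,
\begin{align}\label{eq:inner}
\sup_{\w\in\W,\ \|\bu\|\le1}\Bigg|\sum_{j=1}^n\frac{\phi(\bu^\top E_2(\w_2;\y_j))}{q^{(j)}}-\int_\Y\phi(\bu^\top E_2(\w_2;\y))\,d\mu(\y)\Bigg|\le\frac{r_0\Delta}c .
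\end{align}
On this event we may take $\bu=E_1(\w_1;\x_i)$. For all $i$, $\w$ and $\tilde\q$, the triangle inequality gives
\[
|\tilde G_\w(\x_i)-G_\w(\x_i)|\le\frac{r_0\Delta}c+\sum_{j=1}^n\left|\frac1{\tilde q^{(j)}}-\frac1{q^{(j)}}\right|\phi(E_\w(\x_i,\y_j)).
\]
Since $\phi(E_\w)\ge e^{-2/\tau}$ on $\X\times\Y$, both $\tilde G_\w(\x_i)$ and $G_\w(\x_i)$ are at least $\tau/C$. The map $\tau\log(\cdot)$ is $C$-Lipschitz on $[\tau/C,\infty)$, so averaging over $i$ yields
\[
|\mathrm{III}|\le Cr_0\Delta/c+C\,\mathcal{E}_\w(\tilde\q,\q;\hS).
\]
None of the three events depends on $\w$ or $\tilde\q$, and they hold together with probability at least $1-\delta$. Adding the three bounds proves \eqref{eq:gen}. \qed

\section{More Discussions on Theorem~\ref{thm:gen}}

\subsection{Dependence on the Weight Norms}\label{sec:norms}

Inside its $O(\cdot)$, the proof of \citet{wang2025} has a complexity term of order $R\sqrt{d_LL/n}$ and a confidence term free of $R$. Our argument recovers both features if we add the ordinary bounded differences inequality \citep{mcdiarmid1989}. It states that if a function $\Phi$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\Phi\le\E\Phi+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

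\begin{proposition}
Theorem~\ref{thm:gen} also holds with the right side of \eqref{eq:gen} replaced by
\[
\left(R\min\{4R,6\sqrt{d_L}\}+\frac{2Cr_0}c\right)\sqrt{\frac{6(L+4)}n}+\left(4+\frac Cc\right)\sqrt{\frac{\log(3/\delta)}{2n}}+C\,\mathcal{E}_\w(\tilde\q,\q;\hS).
\]
\end{proposition}

\begin{proof}
Let $V_\pm=(E_1\pm E_2)/2$, and let $\gamma$ be a standard Gaussian vector in $\R^{d_L}$. Then $\|V_\pm\|=\sqrt{\pi/2}\,\E_\gamma|\gamma^\top V_\pm|$, and $\gamma^\top V_\pm\in\|\gamma\|R\cH_L$ by Lemma~\ref{lem:net}. Taking $\psi_{L+1}=|\cdot|$ and using $\E\|\gamma\|\le\sqrt{d_L}$, we see that the functions $\|V_\pm\|$ have type $(L+1,R\sqrt{\pi d_L/2})$. On $\X\times\Y$,
\[
E_\w=\min\{\|V_+\|^2,1\}-\min\{\|V_-\|^2,1\}.
\]
By \eqref{eq:compose} and $4\sqrt{\pi/2}\le6$, the right side has type $(L+2,6R\sqrt{d_L})$. We may use either this type or that of Section~\ref{sec:I} for Term~I.

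Next, apply Jensen's inequality to \eqref{eq:mgf} and optimize over $\lambda$ to get $\E D\le\sqrt{8n(k+2)\log2}$. For $k\le L+2$, the supremum in Lemma~\ref{lem:conc} therefore has mean at most $r\sqrt{6(L+4)/n}$. Changing one sample pair changes each of $\sup_\w|\mathrm{I}|$ and $\sup_\w|\mathrm{II}|$ by at most $2/n$. Given $\hX$, changing one $\y_j$ changes the left side of \eqref{eq:inner} by at most $1/(cn)$. Apply the bounded differences inequality to these three suprema, each with failure probability $\delta/3$, and finish as in Section~\ref{sec:III}.
\end{proof}

\subsection{Necessity of the Inherited Conventions}\label{sec:necessary}

\textbf{Dependence on $\tilde\q$:} Take $\tilde\q=t\mathbf{1}_n$ and let $t\to\infty$. Then $\hat\cL\to-\infty$, while $\mathcal{E}_\w\le n/t+1/c$ stays bounded. So \eqref{eq:source} cannot hold for all $\tilde\q$ with a constant independent of $\tilde\q$.

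\textbf{Positivity of $q$:} Fix a data distribution for which $q^{(1)}\ge cn$ almost surely for all large $n$, without requiring $q>0$. Let $\Y_+$ be the set where the marginal density of $\y$ is positive, and let $\underline p(\y)$ be the essential infimum of $p(\y\mid\x)$ under the law of $\x$. The anchors $\x_2,\dotsc,\x_n$ are i.i.d.\ and independent of $(\x_1,\y_1)$, so $p(\y_1\mid\x_1)+(n-1)\underline p(\y_1)\ge cn$ almost surely. Letting $n\to\infty$ gives $\underline p\ge c$ almost everywhere on $\Y_+$. By Fubini's theorem, almost surely $\{q>0\}=\Y_+$ up to a null set.

The requirement of Section~\ref{sec:prelim} can therefore fail only if $\mu(\Y_+)<\mu(\Y)$. In that case, take the zero network and $\tilde\q=\q$, so that $\mathcal{E}_\w=0$. Given $\hX$, the sum $\sum_j1/q^{(j)}$ has mean $\mu(\Y_+)$ and variance at most $1/(c^2n)$. Thus $\hat\cL-\cL$ converges in probability to $\tau\log(\mu(\Y_+)/\mu(\Y))\ne0$, and the generalization error does not vanish.

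\end{document}
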